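\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Cubic Sample Barrier for Distributionally Robust\\ Optimization with Confidence Bands for Gaussian Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Chen, Lin and Xu proposed to solve a stochastic program with an unknown density by hedging against all densities in a simultaneous confidence band. We determine how conservative this approach must be when the $m$ random parameters are known to be jointly Gaussian and any band valid for all Gaussians may be used. Let $N$ be the sample size, suppose $m\to\infty$ and $N/m\to\infty$, and put $\kappa=\sqrt{m^3/N}$. We ask for a band that, with probability tending to one, lies within a factor $e^{c\kappa}$ of the true density outside a set of exponentially small mass. The infimum of the attainable constants $c$ is $1$ if this accuracy is required at all Gaussians. It is $32/(9\pi^2)$ if the accuracy is required only at one Gaussian named in advance. These bounds carry over to the worst-case cost of every square-integrable loss. For the mean--CVaR portfolio problem with portfolio volatilities bounded above and below, a valid band can give a consistent robust optimal value if and only if $N/m^3\to\infty$. A confidence set of densities that is not a band needs only $N/m\to\infty$.
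\end{abstract}

\section{Introduction}

A stochastic program chooses a decision $x\in\X$ before a random vector $\xi\in\RR^m$ is revealed. If $\xi$ has density $p^\star$ and the loss is $f(x,\xi)$, the least expected cost is
\begin{equation}\label{eq:sp}
v^\star:=\inf_{x\in\X}\int f(x,\xi)p^\star(\xi)\,d\xi .
\end{equation}
When $p^\star$ is known only through $N$ independent observations, \emph{distributionally robust optimization} (DRO) replaces it by the worst member of an ambiguity set. Chen, Lin and Xu~\cite{CLX} compute a simultaneous confidence band $(l,u)$ for $p^\star$ and solve
\begin{equation}\label{eq:dro}
v_\DD:=\inf_{x\in\X}\sup_{p\in\DD}\int f(x,\xi)p(\xi)\,d\xi,
\qquad
\DD:=\Big\{p\;\Big|\;l\le p\le u,\ \int p=1\Big\}.
\end{equation}
Whenever the band covers $p^\star$, the value $v_\DD$ is an upper bound on the true cost of the robust decision. For two particular bands, they study the convergence of $v_\DD$ to $v^\star$ in fixed dimension. Their formulation accepts other bands, and it is motivated by the possibility of building prior knowledge of $p^\star$ into the band. Their multivariate experiment is a portfolio problem with Gaussian returns.

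In this paper, we ask how much a better band could achieve in that setting. We tell the decision maker that $p^\star$ is Gaussian and allow every band that has the required coverage on the Gaussian family. Order $m$ observations then suffice to estimate the risk of all portfolios, and order $m^2$ suffice to estimate $p^\star$ in total variation. We show that \eqref{eq:dro} needs order $m^3$.

The exponent has a simple explanation. In standardized coordinates, the variances in all directions can be bounded simultaneously only up to a relative error of order $r=\sqrt{m/N}$. A typical point $\xi$ lies $\sqrt m$ standard deviations from the mean in its own direction. Changing the variance in that direction by $r$ changes the log density at $\xi$ by order $\kappa=mr$. A single Gaussian near $p^\star$ makes such a change at very few points. A band that contains all these Gaussians also contains densities that make the change almost everywhere.

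We prove that no band avoids this effect, and we find its exact size. A band that is to be accurate at all Gaussians must allow the factor $e^{(1+o(1))\kappa}$ on each side (Theorem~\ref{thm:uniform}). Our main results concern a decision maker who also has a guess for $p^\star$, and who asks for validity at all Gaussians but for accuracy only if the guess is exactly right. The barrier survives, and the best factor becomes $e^{(c_\star+o(1))\kappa}$, where
\[
c_\star=\frac{32}{9\pi^2}=0.360\ldots
\]
(Theorems~\ref{thm:lower} and~\ref{thm:tailored}). Thus a correct guess is worth a factor $c_\star^{-2}\approx7.7$ in the sample size, and no more. Both constants refer to accuracy with probability tending to one as $m\to\infty$ and $N/m\to\infty$. To our knowledge, neither the cubic barrier for density bands nor these constants were known.

Section~\ref{sec:dro} relates the width of a band to the worst-case cost of an arbitrary loss. Section~\ref{sec:bands} gives the lower bounds and the bands that attain them. Section~\ref{sec:portfolio} treats the portfolio problem of~\cite{CLX}, and Section~\ref{sec:conclude} concludes. The longer proofs are in the Appendix.

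\subsection{Literature review}

Four lines of work are close to ours.
\begin{itemize}
\item Bands under shape restrictions are constructed in~\cite{HS,Dumbgen,WASB,DMS}. The rate results in these papers keep the dimension fixed. Lower bounds on width at a given function, obtained from alternatives that cannot be detected, appear in~\cite{Low,GW}, and Theorem~\ref{thm:lower} uses the same principle. For \eqref{eq:dro}, we must show that the band is wide on both sides at all but an exponentially small fraction of the points.

\item For linear and other parametric models, optimality of simultaneous bands is studied in~\cite{Naiman,MOPM}, for a fixed number of parameters. Our first band is a density version of the classical bounds based on extreme sample eigenvalues~\cite{RoyBose}. Confidence sets that favor one parameter value go back to Pratt~\cite{Pratt}. Our second band follows Baraud~\cite{Baraud} in returning a smaller set when a preliminary test accepts.

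\item Learning a Gaussian in total variation takes order $m^2$ observations~\cite{Ashtiani,DMR}. Covariance spikes below the spectral threshold of~\cite{BBP} cannot be reliably detected~\cite{OMH,PWBM}, and we adapt the second-moment proof of this fact. We also use the known spectral measure of a spike (see~\cite{Noiry}) and a comparison of spherical and Gaussian tilts~\cite{GM,KGM}. We prove the versions that we need. The scale $N\asymp m^3$ also governs the approximation of Wishart matrices by Gaussian ones~\cite{BDER}. That approximation plays no role here, and our results hold on both sides of its threshold.

\item Ambiguity sets based on means and covariances have finite-sample guarantees~\cite{DelageYe,NSFK}. Gupta~\cite{Gupta} shows that confidence regions can be larger than a robustness guarantee requires, by a factor growing with the dimension. The loss studied here is a further one, incurred by giving the confidence region the form of a band.
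\end{itemize}

\subsection{Notation and terminology}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. For matrices, $o(1)$ and $o_P(1)$ refer to the operator norm. The positive and negative parts of $y$ are $y_\pm=\max\{\pm y,0\}$. Let $\GG$ be the set of nondegenerate Gaussian densities $\NN(\mu,\Sigma)$ on $\RR^m$. Let $\phi$ be the standard one and $\gamma$ its measure. Under $\PP_p$, the sample $\hat\xi^1,\dots,\hat\xi^N$ is drawn independently from $p$. Its mean is $\hat\mu$, its covariance with divisor $N-1$ is $\hat\Sigma$, and $\hat p=\NN(\hat\mu,\hat\Sigma)$. For $p=\NN(\mu,\Sigma)$ we put
\[
r=\sqrt{m/N},\qquad \kappa=mr,\qquad d_p(\xi)=\|\Sigma^{-1/2}(\xi-\mu)\|,\qquad H_p=r\,(m+d_p^2).
\]
Finally, $\nu(dy)=(2\pi)^{-1}\sqrt{4-y^2}\,dy$ is the semicircle law on $[-2,2]$.

\section{Band Width and Worst-Case Cost}\label{sec:dro}

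The following assumption is in force throughout.

\begin{assumption}\label{ass}
The level $\alpha\in(0,1)$ is fixed, $m\to\infty$, and $N=N(m)$ satisfies $N/m\to\infty$. Bands and densities may depend on $m$.
\end{assumption}

Thus $r\to0$ and $\kappa=o(m)$, while $\kappa$ may be small or large. For fixed $C>0$ and $k\ge1$, the chi-square law of $d_p^2$ gives
\begin{equation}\label{eq:H}
\|H_p\|_{L^k(p)}=O(\kappa),\qquad
\|e^{CH_p}\|_{L^k(p)}=e^{C\kappa}(1-2kCr)^{-m/(2k)}=e^{o(m)}.
\end{equation}

A \emph{band} is a pair $0\le l\le u\le\infty$ of jointly measurable functions of the sample and of $\xi$. It \emph{covers} $p$ if $l\le p\le u$ almost everywhere. It is \emph{honest} if, for all sufficiently large $m$,
\begin{equation}\label{eq:cov}
\PP_p\{\text{the band covers }p\}\ge1-\alpha\qquad\text{for every }p\in\GG .
\end{equation}

\begin{definition}\label{def}
Let $c,\delta>0$ and $p\in\GG$. A realization of a band is
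\begin{itemize}
\item \emph{$(c,\delta)$-narrow at $p$} if $l\ge e^{-c\kappa}p$ and $u\le e^{c\kappa}p$ outside a set of $p$-probability at most $e^{-\delta m}$, while $l\ge e^{-H_p/\delta}p$ and $u\le e^{H_p/\delta}p$ almost everywhere;
\item \emph{$(c,\delta)$-wide at $p$} if $l\le e^{-c\kappa}p$ and $u\ge e^{c\kappa}p$ outside a set of $p$-probability at most $e^{-\delta m}$, while $l\le e^{H_p/\delta}p$ and $u\ge e^{-H_p/\delta}p$ almost everywhere.
\end{itemize}
\end{definition}

The conditions involving $H_p$ serve only to control the exceptional set. For large $m$, a band cannot be wide with one constant $c$ and narrow with a smaller one. All these notions are preserved by invertible affine changes of coordinates.

Fix $p^\star\in\GG$, and let $\EE$ and $\sd$ denote mean and standard deviation under $p^\star$. For $f\in L^2(p^\star)$, let $V(f)=\sup_{p\in\DD}\int fp$, where the supremum runs over those $p$ for which the integral is defined. We compare $V(f)$ with the worst-case cost of the ideal band $(e^{-s}p^\star,e^sp^\star)$, which is
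\begin{equation}\label{eq:rho}
\rho_s(f):=\max_{e^{-s}\le R\le e^s,\ \EE R=1}\EE[Rf]
=\min_{\lambda\in\RR}\big\{\lambda+e^s\EE(f-\lambda)_+-e^{-s}\EE(f-\lambda)_-\big\}.
\end{equation}
This duality is standard~\cite{SA,CLX}. The minimum is attained at an upper $1/(1+e^s)$-quantile $\lambda$ of $f$. The maximum is attained by taking $R=e^s$ on $\{f>\lambda\}$, $R=e^{-s}$ on $\{f<\lambda\}$, and a suitable constant on $\{f=\lambda\}$.

\begin{proposition}\label{prop}
Fix $c,\delta>0$. For all large $m$, the following hold for all $p^\star\in\GG$ and $f\in L^2(p^\star)$:
\begin{align*}
V(f)&\le\rho_{c\kappa}(f)+\kappa e^{-\delta m/5}\sd(f)&&\text{if the band is $(c,\delta)$-narrow at $p^\star$},\\
V(f)&\ge\rho_{c\kappa}(f)-\kappa e^{-\delta m/5}\sd(f)&&\text{if the band is $(c,\delta)$-wide at $p^\star$}.
\end{align*}
\end{proposition}

\begin{proof}
Put $s=c\kappa$, $H=H_{p^\star}$ and $C=\max\{c,1/\delta\}$, and let $R,\lambda$ be the optimizers described above. In the narrow and wide cases, respectively, define
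\[
\psi=(u/p^\star-e^s)_++(e^{-s}-l/p^\star)_+,\qquad
\psi=(e^s-u/p^\star)_++(l/p^\star-e^{-s})_+ .
\]
In both cases $\psi\le4CHe^{CH}$, and $\psi$ vanishes outside a set of probability $e^{-\delta m}$. H\"older's inequality and \eqref{eq:H} give $\eta:=\|\psi\|_{L^2(p^\star)}\le\kappa e^{-\delta m/4+o(m)}$. Since $e^s=e^{o(m)}$, it suffices to bound each error by $(2+e^s)\eta\sd(f)$.

In the narrow case, each $p\in\DD$ satisfies
\[
\int fp=\lambda+\int(f-\lambda)p\le\rho_s(f)+\EE[\psi|f-\lambda|].
\]
Both $\{f\ge\lambda\}$ and $\{f\le\lambda\}$ have probability at least $1/(1+e^s)$. Chebyshev's inequality therefore gives $\EE(f-\lambda)^2\le(2+e^s)\sd(f)^2$, and the Cauchy--Schwarz inequality finishes this case.

In the wide case, let $\tau=\eta/(1-e^{-s})\le\eta(1+s)/s$, which is below one for large $m$. The functions $R_\pm=(1-\tau)R+\tau e^{\pm s}$ take values in $[e^{-s},e^s]$, with $\EE R_+\ge1+\eta$ and $\EE R_-=1-\eta$. Projecting them pointwise onto $[l/p^\star,u/p^\star]$ changes each by at most $\psi$. Hence some convex combination $R'$ of the two projections has mean one, and $R'p^\star\in\DD$. Moreover,
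\[
\|R'-R\|_{L^2(p^\star)}\le\eta+\tau(e^s-e^{-s})=(2+e^s)\eta .
\]
The claim follows from $\EE[R'f]=\rho_s(f)+\EE[(R'-R)(f-\EE f)]$.
\end{proof}

\section{Optimal Confidence Bands}\label{sec:bands}

We now find the best constant $c$ in Definition~\ref{def}, first when accuracy is required at all Gaussians and then when it is required at only one.

\subsection{Bands that are accurate at all Gaussians}

For $N>m$, the random variable
\[
T=\sup_{\xi}\frac{\big(|\log(\hat p(\xi)/p(\xi))|-r\,d_{\hat p}(\xi)^2\big)_+}{H_{\hat p}(\xi)}
\]
is almost surely finite. By affine invariance, its law under $\PP_p$ is the same for all $p\in\GG$. Let $\tau_\alpha$ be its $(1-\alpha)$-quantile, and define the \emph{equivariant band}
\begin{equation}\label{eq:EQ}
l^{EQ}_\alpha=\hat p\,\exp\big(-r d_{\hat p}^2-\tau_\alpha H_{\hat p}\big),\qquad
u^{EQ}_\alpha=\hat p\,\exp\big(r d_{\hat p}^2+\tau_\alpha H_{\hat p}\big).
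\end{equation}
By construction, it satisfies \eqref{eq:cov} for all $N>m$.

\begin{theorem}\label{thm:uniform}
Let $0<c_1<1<c_2$. There is a $\delta>0$ with the following properties.
\begin{itemize}
\item[(a)] With $\PP_p$-probability tending to one uniformly in $p\in\GG$, the band \eqref{eq:EQ} is both $(c_2,\delta)$-narrow and $(c_1,\delta)$-wide at $p$.
\item[(b)] Every honest band satisfies
\[
\liminf_{m\to\infty}\ \sup_{p\in\GG}\ \PP_p\{\text{the band is $(c_1,\delta)$-wide at $p$}\}\ge1-\alpha .
\]
\end{itemize}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\subsection{Bands that are tailored to one Gaussian}

Theorem~\ref{thm:uniform} leaves open the possibility that an honest band is far narrower at a favored density. To settle this, define for $z\ge2$
\[
a(z)=\int\frac{\sqrt{z-y}}{2-y}\,\nu(dy),\qquad b(z)=\int\frac{\nu(dy)}{\sqrt{z-y}} .
\]
Both functions are continuous on $[2,\infty)$ by dominated convergence, and
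\[
a(2)=b(2)=\frac1{2\pi}\int_{-2}^2\sqrt{2+y}\,dy=\frac8{3\pi},\qquad\text{so that}\qquad c_\star=\tfrac12\,b(2)^2 .
\]

\begin{theorem}\label{thm:lower}
Let $t\in(0,1)$ and $0<c<\frac12b(t+1/t)^2$. There is a $\delta>0$ such that every honest band and every choice of $p^\star\in\GG$ satisfy
\begin{multline*}
\liminf_{m\to\infty}\PP_{p^\star}\{\text{the band is $(c,\delta)$-wide at $p^\star$}\}\\
\ge\max\Big\{(1-\alpha)^2(1-t^2)^2,\ 1-\alpha-\tfrac12\sqrt{(1-t^2)^{-2}-1}\Big\}.
\end{multline*}
This remains true if \eqref{eq:cov} is required only for the Gaussians that have the mean of $p^\star$ and whose inverse covariance differs from that of $p^\star$ by a matrix of rank at most two.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Taking $t$ near one shows that, for each $c<c_\star$, the band is wide with probability bounded away from zero. Taking $t$ small shows that it is wide, with a smaller constant, with probability close to $1-\alpha$. The theorem also applies at Gaussian densities to bands designed for larger classes, such as the log-concave densities.

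Algorithm~\ref{alg} attains $c_\star$. It tests a guess $p^\circ$ and, if the test accepts, returns a band shaped by inverse square roots of the shifted sample covariance. The tolerance $\eta=\eta_m$ is any sequence that tends to zero slowly enough that $\PP_{p^\circ}(\TT)\to1$. Such a sequence exists by Lemma~\ref{lem:facts}(i).

\begin{algorithm}[ht]
\caption{Confidence band tailored to a guess $p^\circ\in\GG$}\label{alg}
\begin{algorithmic}[1]
\Require The sample, the guess $p^\circ$, the level $\alpha$, and numbers $z>2$, $\eps>0$, $\eta\in(0,z-2)$.
\State Choose affine coordinates in which $p^\circ=\phi$, and put $Y=(\hat\Sigma-I)/r$.
\State Let $\TT$ be the event that
\[
\|\hat\mu\|\le2r,\quad\|Y\|\le2+\eta,\quad\|Y\|_F^2\le(1+\eta)m,\quad\tr\big[(zI\pm Y)^{-1/2}\big]\le(b(z)+\eps)m .
\]
\State If $\TT$ fails, let $(l,u)=(l^{EQ}_{\alpha/2},u^{EQ}_{\alpha/2})$.
\State If $\TT$ holds, let
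\begin{align*}
u(\xi)&=\phi(\xi)\exp\big(\tfrac r2\,a(z)\,\xi^\top(zI-Y)^{-1/2}\xi+\eps H_\phi(\xi)\big),\\
l(\xi)&=\phi(\xi)\exp\big(-\tfrac r2\,a(z)\,\xi^\top(zI+Y)^{-1/2}\xi-\eps H_\phi(\xi)\big).
\end{align*}
\Ensure $(l,u)$, expressed in the original coordinates.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tailored}
Let $c_\star<c<1<c_2$. There are $z>2$ and $\eps,\delta>0$ such that, for every choice of $p^\circ\in\GG$, the band of Algorithm~\ref{alg} is honest and
\[
\PP_{p^\circ}\{\text{the band is $(c,\delta)$-narrow at $p^\circ$}\}\to1 .
\]
Moreover, $\inf_{p\in\GG}\PP_p\{\text{the band is $(c_2,\delta)$-narrow at $p$}\}\to1$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:tailored} identify $c_\star$ as the sharp constant at a single density. By the last assertion, the gain at $p^\circ$ costs nothing in the constant at other densities.

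\section{Portfolio Management}\label{sec:portfolio}

The portfolio problem of~\cite{CLX} minimizes the expected loss plus $\theta\ge0$ times its conditional value at risk (CVaR) at level $q\in(0,1)$. We keep $\theta$ and $q$ fixed. By~\cite{RU}, this is problem \eqref{eq:sp} with $x=(w,\beta)$, where $w$ lies in the unit simplex of $\RR^m$ and $\beta\in\RR$, and with
\[
f(x,\xi)=-w^\top\xi+\theta\beta+(\theta/q)(-w^\top\xi-\beta)_+ .
\]
For $p^\star=\NN(\mu,\Sigma)$, let $\sigma_w=(w^\top\Sigma w)^{1/2}$, and let $\underline\sigma$ and $\overline\sigma$ be its minimum and maximum over the simplex. For example, $\underline\sigma$ is bounded below if all returns contain a common independent risk factor of fixed variance.

Put $v_s=\inf_x\rho_s(f(x,\cdot))$, so that $v_0=v^\star$. For a standard normal variable $Z$ with upper $1/(1+e^s)$-quantile $z_s$, put
\[
\Gamma(s):=\rho_s(Z)=(e^s-e^{-s})\,e^{-z_s^2/2}/\sqrt{2\pi}.
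\]
This function is continuous, and it is strictly increasing by \eqref{eq:rho}. It satisfies $\Gamma(s)\sim\sqrt{2/\pi}\,s$ as $s\to0$ and $\Gamma(s)\sim\sqrt{2s}$ as $s\to\infty$. Hence, for fixed $0\le c<c'$,
\begin{equation}\label{eq:Gamma}
\Gamma(c'\kappa)-\Gamma(c\kappa)\asymp\Delta,\qquad
\Delta:=\min\{\kappa,\sqrt\kappa\}=\min\big\{(m^3/N)^{1/2},(m^3/N)^{1/4}\big\}.
\end{equation}
For comparison, we use a set of densities that is not a band:
\[
\DD'=\big\{\NN(\mu',\Sigma')\;\big|\;d_{\hat p}(\mu')\le2r,\ (1-3r)\hat\Sigma\preceq\Sigma'\preceq(1+3r)\hat\Sigma\big\}.
\]

\begin{theorem}\label{thm:portfolio}
Let $p^\star\in\GG$, $0<c_1<c<c_2$ and $\delta>0$. For large $m$, a band that is $(c,\delta)$-wide at $p^\star$ has $v_\DD\ge v_{c_1\kappa}$, and a band that is $(c,\delta)$-narrow at $p^\star$ has $v_\DD\le v_{c_2\kappa}$.

Suppose also that $\underline\sigma$ and $\overline\sigma$ are bounded away from $0$ and $\infty$, and let $\alpha'\in(\alpha,1)$. Then there is a constant $C$ such that:
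\begin{itemize}
\item[(a)] every honest band has $v_\DD-v^\star\ge\Delta/C$ with probability at least $1-\alpha'$, for large $m$;
\item[(b)] the band \eqref{eq:EQ} has $0\le v_\DD-v^\star\le C\Delta$ with probability tending to one;
\item[(c)] $0\le v_{\DD'}-v^\star\le C\sqrt{m/N}$ with probability tending to one.
\end{itemize}
In particular, an honest band with $v_\DD-v^\star\to0$ in probability exists if and only if $N/m^3\to\infty$.
\end{theorem}

\begin{proof}
Fix $x$ and let $L=1+\theta/q$. The loss $f=f(x,\cdot)$ is a function of the standard normal variable $Z=-w^\top(\xi-\mu)/\sigma_w$ with slopes in $[\sigma_w,L\sigma_w]$. In particular, $\sd(f)\le L\sigma_w$. One maximizer $R$ in \eqref{eq:rho} serves all nondecreasing functions of $Z$. So, for $s\le s'$, the nonnegative functional $\rho_{s'}-\rho_s$ is additive and positively homogeneous on these functions. Applying it to $f-\sigma_wZ$ and $L\sigma_wZ-f$ gives
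\begin{equation}\label{eq:incr}
\sigma_w\big(\Gamma(s')-\Gamma(s)\big)\le\rho_{s'}(f)-\rho_s(f)\le L\sigma_w\big(\Gamma(s')-\Gamma(s)\big).
\end{equation}
The error in Proposition~\ref{prop} is $o(\Delta)\sigma_w$ uniformly in $x$. By \eqref{eq:Gamma} and \eqref{eq:incr}, it is absorbed when $c$ is replaced by $c_1$ or $c_2$. Taking the infimum over $x$ proves the first assertion.

With $s=0$, \eqref{eq:incr} gives $\underline\sigma\,\Gamma(s')\le v_{s'}-v^\star\le L\overline\sigma\,\Gamma(s')$. Part (a) now follows from Theorem~\ref{thm:lower} with $t$ small, and part (b) from Theorem~\ref{thm:uniform}(a).

By Lemma~\ref{lem:facts}(i) and the law of $\hat\mu$, we have $p^\star\in\DD'$ with probability tending to one. On that event, under each member of $\DD'$, the mean and standard deviation of $w^\top\xi$ are within $O(r)\sigma_w$ of their true values. Since $f$ is $L$-Lipschitz in $w^\top\xi$, part (c) follows.
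\end{proof}

For example, when $N=m^2$, the optimal value from any honest band is too large by at least a constant times $m^{1/4}$, with probability close to $1-\alpha$. The error for $\DD'$ is $O(m^{-1/2})$.

\section{Conclusions}\label{sec:conclude}

For Gaussian data in growing dimension, the conservativeness of DRO with an optimal confidence band is governed by $\sqrt{m^3/N}$. The sharp constant is $1$ over all Gaussians and $32/(9\pi^2)$ at a prescribed one. The set $\DD'$ also consists of densities and covers the truth, so the barrier comes from the pointwise form of the constraints.

Our lower bounds are asymptotic in $m$, and they concern the cost that \eqref{eq:dro} certifies. They do not bound the out-of-sample cost of its decision. Nor do they apply to bands tuned by validation without a coverage guarantee, such as those in the portfolio experiment of~\cite{CLX}.

\section*{Appendix}

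\subsection*{Preliminary lemmas}

Throughout the Appendix, $H=H_\phi=r(m+\|\xi\|^2)$. The first lemma collects published results.

\begin{lemma}\label{lem:facts}\leavevmode
\begin{itemize}
\item[(i)] \textup{(\cite{BaiYin} and \cite[Theorem II.13]{DS})} Let $W$ be an $m\times m$ Wishart matrix with identity scale and $n$ degrees of freedom, where $n/N\to1$, and let $G=(W/n-I)/r$. In probability, the empirical spectral law of $G$ tends to $\nu$ and its extreme eigenvalues tend to $\pm2$. Hence $m^{-1}\tr h(G)\to\int h\,d\nu$ in probability for every $h$ that is continuous near $[-2,2]$.
\item[(ii)] \textup{(Hanson--Wright; see~\cite{RV})} For $C,\eps>0$ there is a $\delta>0$ such that every symmetric $B$ with $\|B\|\le C$ satisfies $\gamma\{|\xi^\top B\xi-\tr B|>\eps m\}\le2e^{-\delta m}$.
\item[(iii)] \textup{(\cite{Maurey})} For a closed set $A$ and $s>0$, $\gamma(A)\,\gamma\{\operatorname{dist}(\xi,A)>s\}\le e^{-s^2/4}$.
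\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:expand}
Fix $C\ge1$ and a sequence $\eta_m\to0$. Uniformly over $\xi$ and over all $p=\NN(\mu,I+r\Theta)$ with $\|\mu\|\le Cr$, $\|\Theta\|\le C$ and $|\tr\Theta|\le\eta_m m$,
\begin{equation}\label{eq:expand}
\log(p/\phi)=\tfrac r2\,\xi^\top\Theta\xi+o(1)H,\qquad H_p=(1+o(1))H .
\end{equation}
Moreover, for large $m$, a band that is $(c,\delta)$-narrow at $\phi$ is $(c',\delta')$-narrow at $p$ if $c'>c$, and a band that is $(c,\delta)$-wide at $\phi$ is $(c',\delta')$-wide at $p$ if $0<c'<c$. Here $\delta'>0$ depends only on $c,c',\delta,C$.
\end{lemma}

\begin{proof}
We have $(I+r\Theta)^{-1}=I-r\Theta+O(r^2)$ and $\log\det(I+r\Theta)=r\tr\Theta+O(r^2m)$. The terms involving $\mu$ in the log density are $O(r\|\xi\|+r^2)=O(m^{-1/2})H$. These estimates give \eqref{eq:expand}.

It follows that $|\log(p/\phi)|\le CH$ everywhere. By Lemma~\ref{lem:facts}(ii), also $|\log(p/\phi)|\le|c'-c|\kappa$ outside a set of $\gamma$-measure $e^{-\delta_1m}$, where $\delta_1>0$ depends only on $c,c',C$. Finally, \eqref{eq:H} gives $\int_Ap\le\gamma(A)^{1/2}e^{o(m)}$ for every measurable $A$, so exponentially small exceptional sets remain exponentially small under $p$. Together these facts prove the second assertion.
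\end{proof}

For a realized band and a constant $c$, define the sets on which it is tight:
\begin{equation}\label{eq:A}
A_+=\{u<e^{c\kappa}\phi\},\qquad A_-=\{l>e^{-c\kappa}\phi\}.
\end{equation}
Let $\bar A_\pm$ be the closed support of the restriction of $\gamma$ to $A_\pm$.

\begin{lemma}\label{lem:tight}
If the band covers $p\in\GG$, then $\pm\log(p/\phi)\le c\kappa$ on $\bar A_\pm$. If $\gamma(A_\pm)>e^{-\eps^2m/8}$, then a standard Gaussian vector lies within distance $\eps\sqrt m$ of $\bar A_\pm$ with probability at least $1-e^{-\eps^2m/8}$.
\end{lemma}

\begin{proof}
The inequality holds almost everywhere on $A_\pm$, hence on $\bar A_\pm$ by continuity. The second claim follows from Lemma~\ref{lem:facts}(iii), since $\gamma(\bar A_\pm)\ge\gamma(A_\pm)$.
\end{proof}

We also use the Chebyshev polynomials $U_j$ defined by
\begin{equation}\label{eq:cheb}
\sum_{j\ge0}t^jU_j(y)=(1+t^2-ty)^{-1}.
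\end{equation}
They are orthonormal for $\nu$, with $U_0=1$, $U_1(y)=y$ and $\max_{[-2,2]}|U_j|=j+1$. Thus, for $|t|<1$, the measure $\nu_t(dy)=(1+t^2-ty)^{-1}\nu(dy)$ is a probability measure, and
\begin{equation}\label{eq:nut}
\int U_j\,d\nu_t=t^j,\qquad \int\log(1+t^2-ty)\,\nu(dy)=\frac{t^2}2 .
\end{equation}
The last identity holds because the derivative of its left side is $\int(2t-y)\,d\nu_t=t$.

\subsection*{Proof of Theorem~\ref{thm:uniform}}

(a) By affine invariance we may take $p=\phi$. Then $\hat\Sigma=I+rG$ with $G$ as in Lemma~\ref{lem:facts}(i), and $\|\hat\mu\|\le2r$ with probability tending to one. Lemma~\ref{lem:expand} gives
\[
\log(\hat p/\phi)=\tfrac r2\,\xi^\top G\xi+o_P(1)H,\qquad r d_{\hat p}^2=r\|\xi\|^2+o_P(1)H .
\]
Since $\|G\|=2+o_P(1)$, we get $T=o_P(1)$, and so $\tau_\alpha\to0$. The logarithms of $u^{EQ}_\alpha/\phi$ and $l^{EQ}_\alpha/\phi$ are therefore
\[
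\tfrac r2\,\xi^\top G\xi\pm r\|\xi\|^2+o_P(1)H .
\]
With probability tending to one, both are bounded in absolute value by $3H$. As $\tr G=o_P(m)$, Lemma~\ref{lem:facts}(ii) shows that they also differ from $\pm\kappa$ by at most $\min\{1-c_1,c_2-1\}\kappa$ outside a set of exponentially small $\gamma$-measure. This proves (a).

(b) Fix $c\in(c_1,1)$ and $0<\eps<(1-c)/9$. Draw $\Omega$ from the Wishart law with identity scale and $2m$ degrees of freedom, and draw the sample from $p=\NN(0,\Omega^{-1})$. The band covers $p$ with probability at least $1-\alpha$.

Put $S=I+\sum_i\hat\xi^i(\hat\xi^i)^\top$ and $n=N+2m$. Given the sample, $\Omega$ is Wishart with scale $S^{-1}$ and $n$ degrees of freedom. Condition on the sample and change coordinates by $\xi\mapsto(S/n)^{-1/2}\xi$. The band and the sets \eqref{eq:A} are now fixed. The density is $p=\NN(0,(I+rG)^{-1})$, where $G$ is as in Lemma~\ref{lem:facts}(i) and its law does not depend on the sample. By Lemma~\ref{lem:expand},
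\[
\log(p/\phi)=-\tfrac r2\,\xi^\top G\xi+o_P(1)H .
\]

Suppose that $\gamma(A_+)>e^{-\eps^2m/8}$. Let $\omega$ be a unit eigenvector for the least eigenvalue of $G$, with a random sign. It is uniform on the sphere, so its product with an independent $\chi_m$ variable is standard Gaussian. By Lemma~\ref{lem:tight}, with probability tending to one there is a $\xi\in\bar A_+$ with $\|\xi-\sqrt m\,\omega\|\le2\eps\sqrt m$. When $\|G\|\le3$, this point satisfies $|\xi^\top G\xi-m\,\omega^\top G\omega|\le18\eps m$. Hence, with probability tending to one,
\[
\log(p(\xi)/\phi(\xi))\ge(1-9\eps-o_P(1))\kappa>c\kappa,
\]
and the band fails to cover $p$. The largest eigenvalue gives the same conclusion if $\gamma(A_-)>e^{-\eps^2m/8}$.

These estimates are uniform in the sample. So, with probability at least $1-\alpha-o(1)$, the band covers $p$, both sets $A_\pm$ have measure at most $e^{-\eps^2m/8}$, and $p$ satisfies the hypotheses of Lemma~\ref{lem:expand} with $C=3$. Coverage gives $l\le e^{3H}\phi$ and $u\ge e^{-3H}\phi$. The band is then $(c,\eps^2/9)$-wide at $\phi$, and hence $(c_1,\delta)$-wide at $p$. A supremum over $p$ is at least the average over $\Omega$, which proves (b).\qed

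\subsection*{Proof of Theorem~\ref{thm:lower}}

We may take $p^\star=\phi$. For a pair $\omega=(\omega_+,\omega_-)$ of unit vectors, let $p_\omega$ be the centered Gaussian with inverse covariance $\Omega_\omega=I-rt(\omega_+\omega_+^\top-\omega_-\omega_-^\top)$. Then
\begin{equation}\label{eq:spike}
\begin{aligned}
\log\frac{p_\omega(\xi)}{\phi(\xi)}&=\frac12\log\det\Omega_\omega+\frac{rt}2\big(\langle\omega_+,\xi\rangle^2-\langle\omega_-,\xi\rangle^2\big),\\
\det\Omega_\omega&=1-r^2t^2\big(1-\langle\omega_+,\omega_-\rangle^2\big).
\end{aligned}
\end{equation}
Under $\QQ$, let $\omega_+$ and $\omega_-$ be independent and uniform, and let the sample be drawn from $p_\omega$. Let $L_\omega=\prod_i(p_\omega/\phi)(\hat\xi^i)$, and let $\bar L$ be its average over $\omega$.

\medskip\noindent\emph{Step 1: The perturbation cannot be reliably detected.} We claim that
\begin{equation}\label{eq:chi}
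\limsup_{m\to\infty}\EE_\phi\bar L^2\le(1-t^2)^{-2}.
\end{equation}
Take two independent copies of $\omega$, and write the corresponding densities as $p_i=\NN(0,I+E_i)$. We have $E_i=K_i\Lambda_iK_i^\top$, where $K_i\in\RR^{m\times2}$ has orthonormal columns that span a uniformly random plane, and $\|\Lambda_i\|\le h:=rt/(1-rt)$. Put $M=K_1^\top K_2$. Gaussian integration gives
\[
\int\frac{p_1p_2}\phi=\det(I-E_1E_2)^{-1/2}=\det(I_2-\Lambda_1M\Lambda_2M^\top)^{-1/2}.
\]
Since $\det(I_2-X)=1-\tr X+\det X$ and $\|M\|\le1$, the determinant is at least $1-(h^2+h^4)\|M\|_F^2$. Therefore
\[
\EE_\phi\bar L^2=\EE\Big(\int\frac{p_1p_2}{\phi}\Big)^N\le\EE\exp\big((1+o(1))\,mt^2\|M\|_F^2/2\big).
\]
The norm $\|M\|_F$ depends only on the two planes. We may thus take $K_2=Z(Z^\top Z)^{-1/2}$, where $Z$ is an $m\times2$ standard Gaussian matrix independent of $K_1$. The factors $K_2$ and $Z^\top Z$ are independent, so $\EE[Z\mid K_2]=k_mK_2$ for a scalar $k_m\sim\sqrt m$. For $s\in(t^2,1)$ and large $m$, Jensen's inequality bounds the last expectation by
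\[
\EE\exp\big(sk_m^2\|K_1^\top K_2\|_F^2/2\big)\le\EE\exp\big(s\|K_1^\top Z\|_F^2/2\big)=(1-s)^{-2}.
\]
Letting $s\downarrow t^2$ proves \eqref{eq:chi}.

\medskip\noindent\emph{Step 2: A bound on the likelihood.} Put
\[
Y=\frac1r\Big(\frac1N\sum_i\hat\xi^i(\hat\xi^i)^\top-I\Big),\qquad B_\pm=(1+t^2)I\mp tY,\qquad \varrho=\frac{b(t+1/t)}{\sqrt t}.
\]
By Lemma~\ref{lem:facts}(i), \eqref{eq:nut} and the symmetry of $\nu$, there is an event $\mathcal E$, determined by the sample and with $\PP_\phi(\mathcal E)\to1$, on which $B_\pm\succeq\frac12(1-t)^2I$ and
\[
\tr B_\pm^{-1}=m+o(m),\qquad \tr B_\pm^{-1/2}=\varrho m+o(m),\qquad \log\det B_\pm=mt^2/2+o(m),
\]
with deterministic error bounds. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, $\QQ(\mathcal E)\to1$. The event $\mathcal O=\{\langle\omega_+,\omega_-\rangle^2\le m^{-1/2}\}$ also has $\QQ(\mathcal O)\to1$.

Fix a sample in $\mathcal E$, and let $g_+,g_-$ be independent standard Gaussian vectors. By integration in polar coordinates, the direction of $B_\pm^{-1/2}g_\pm$ has density
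\[
J_\pm(y)=(\det B_\pm)^{1/2}(y^\top B_\pm y)^{-m/2}
\]
with respect to the uniform law on the sphere. The inequality $\log s\le s-1$ gives
\[
J_\pm(y)\ge\exp\Big(-\frac{mt^2}4\pm\frac{mt}2\,y^\top Yy-o(m)\Big).
\]
On $\mathcal O$, formula \eqref{eq:spike} and the relation $Nr^2=m$ now yield
\begin{equation}\label{eq:dom}
\begin{aligned}
L_\omega&\le\exp\Big(-\frac{mt^2}2+\frac{\sqrt m}2+\frac{mt}2\big(\omega_+^\top Y\omega_+-\omega_-^\top Y\omega_-\big)\Big)\\
&\le e^{o(m)}J_+(\omega_+)J_-(\omega_-).
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 3: A tight band misses the perturbation.} Since $c<t\varrho^2/2$, we can fix $\eps\in(0,1)$ with $t\varrho(\varrho-4\eps)/2>c$. Keep the sample fixed, and suppose that $\gamma(A_+)>e^{-\eps^2m/8}$. Draw $\omega_\pm$ as the directions of $B_\pm^{-1/2}g_\pm$. Except with probability $e^{-\delta_1m}$, where $\delta_1>0$ depends only on $t$ and $\eps$, we have
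\[
\langle g_+,\omega_+\rangle=\frac{g_+^\top B_+^{-1/2}g_+}{(g_+^\top B_+^{-1}g_+)^{1/2}}\ge(\varrho-\eps)\sqrt m,\qquad
|\langle g_+,\omega_-\rangle|\le\eps\sqrt m,
\]
and there is a $\xi\in\bar A_+$ with $\|\xi-g_+\|\le\eps\sqrt m$. These three statements follow from Lemma~\ref{lem:facts}(ii), the independence of $g_+$ and $\omega_-$, and Lemma~\ref{lem:tight}, respectively. At this point $\xi$, \eqref{eq:spike} gives
\[
\log\frac{p_\omega(\xi)}{\phi(\xi)}\ge\frac{t\kappa}2\big((\varrho-2\eps)^2-4\eps^2\big)-r^2>c\kappa
\]
for large $m$, so the band does not cover $p_\omega$. Thus the set of $\omega$ for which $p_\omega$ is covered has probability at most $e^{-\delta_1m}$ under the density $J_+J_-$. Exchanging the signs gives the same conclusion if $\gamma(A_-)>e^{-\eps^2m/8}$.

Let $\mathcal B$ be the event that $\max_\pm\gamma(A_\pm)>e^{-\eps^2m/8}$. Integrating \eqref{eq:dom} first over the covered $\omega$ and then over the sample under $\PP_\phi$, we obtain
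\[
\QQ\big(\{\text{the band covers }p_\omega\}\cap\mathcal B\cap\mathcal E\cap\mathcal O\big)\le e^{o(m)-\delta_1m}\to0 .
\]

\medskip\noindent\emph{Step 4: Conclusion.} By honesty, with $\QQ$-probability at least $1-\alpha-o(1)$ the band covers $p_\omega$ and $\mathcal B$ fails. Since $|\log(p_\omega/\phi)|\le H$, the band is then $(c,\delta)$-wide at $\phi$ with $\delta=\eps^2/9$. The event $\mathcal W$ that the band is $(c,\delta)$-wide at $\phi$ depends only on the sample. Hence
\[
\QQ(\mathcal W)^2\le\PP_\phi(\mathcal W)\,\EE_\phi\bar L^2,\qquad
\QQ(\mathcal W)-\PP_\phi(\mathcal W)\le\tfrac12\EE_\phi|\bar L-1|\le\tfrac12\big(\EE_\phi\bar L^2-1\big)^{1/2}.
\]
Both bounds now follow from \eqref{eq:chi}. We used \eqref{eq:cov} only for the densities $p_\omega$.\qed

\subsection*{Proof of Theorem~\ref{thm:tailored}}

We may take $p^\circ=\phi$. Since $c>a(2)b(2)/2$, we can fix $z>2$ and $\eps>0$ with
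\[
\tfrac12a(z)\big(b(z)+2\eps\big)+3\eps<c .
\]
On $\TT$, the matrices $(zI\pm Y)^{-1/2}$ have bounded norm. By Lemma~\ref{lem:facts}(ii), outside a set of exponentially small $\gamma$-measure we have $\xi^\top(zI\pm Y)^{-1/2}\xi\le(b(z)+2\eps)m$ and $H\le3\kappa$. So there is a $\delta>0$ such that the band is $(c,\delta)$-narrow at $\phi$ whenever $\TT$ holds and $m$ is large. As $\PP_\phi(\TT)\to1$, this proves the claim of accuracy at $p^\circ$.

The equivariant band in Algorithm~\ref{alg} fails with probability at most $\alpha/2$. To prove honesty, it therefore suffices to show that
\begin{equation}\label{eq:miss}
\PP_p\big(\TT\cap\{\text{the band does not cover }p\}\big)\to0
\end{equation}
for every sequence $p=\NN(\mu,\Sigma)$ in $\GG$. Passing to subsequences, we may assume that $\PP_p(\TT)$ is bounded away from zero, since \eqref{eq:miss} is trivial when $\PP_p(\TT)\to0$. Then $\TT$ eventually meets every event whose probability tends to one. We use this to deduce deterministic restrictions on $\mu$ and on $\Theta=(\Sigma-I)/r$.

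\medskip\noindent\emph{Step 1: $\Theta$ is bounded.} Write
\[
\hat\Sigma=\Sigma^{1/2}(I+rG)\Sigma^{1/2},\qquad \hat\mu=\mu+\Sigma^{1/2}g/\sqrt N,
\]
with $G$ as in Lemma~\ref{lem:facts}(i) and $g$ standard Gaussian. On $\TT\cap\{\|G\|\le3,\ \|g\|\le2\sqrt m\}$, the eigenvalues of $\Sigma$ lie between $(1-3r)/(1+3r)$ and its reciprocal. Hence $\|\Theta\|\le7$ and $\|\mu\|\le5r$ for large $m$. It follows that
\[
Y=\Theta+\Sigma^{1/2}G\Sigma^{1/2}=\Theta+G+o_P(1).
\]

\medskip\noindent\emph{Step 2: $\Theta$ is close to a matrix of rank $o(m)$.} The variable $\tr(\Theta G)$ has mean zero and variance $2\|\Theta\|_F^2/(r^2(N-1))=O(1)$. Since $\int y^2d\nu=1$, we get
\[
\|Y\|_F^2=\|\Theta\|_F^2+m+o_P(m).
\]
The Frobenius condition in $\TT$ forces $\|\Theta\|_F^2=o(m)$. In particular, $\tr\Theta=o(m)$, so Lemma~\ref{lem:expand} applies to $p$ with $C=7$. Discarding the eigenvalues of absolute value at most $(\|\Theta\|_F^2/m)^{1/4}$, we obtain
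\[
\Theta=K\Lambda K^\top+o(1),
\]
where $K\in\RR^{m\times k}$ has orthonormal columns, $\Lambda$ is diagonal and $k=o(m)$. Both matrices are deterministic. (If $k=0$, the bound \eqref{eq:loewner} below is immediate.)

\medskip\noindent\emph{Step 3: Polynomials of $Y$ on the range of $K$.} We claim that, for each fixed $j\ge0$,
\begin{equation}\label{eq:iso}
K^\top U_j(Y)K=\Lambda^j+o_P(1).
\end{equation}
For $j\ge1$, Lemma~\ref{lem:facts}(i) gives $\tr U_j(G)=o_P(m)$ and $\|U_j(G)\|\le j+1+o_P(1)$. Condition on the diagonal matrix $D$ of eigenvalues of $G$. By orthogonal invariance, for a fixed unit vector $y\in\RR^k$, the form $y^\top K^\top U_j(G)Ky$ has the law of $\xi^\top U_j(D)\xi/\|\xi\|^2$ under $\gamma$. By Lemma~\ref{lem:facts}(ii), on an event for $D$ of probability tending to one, its absolute value exceeds any fixed positive number with conditional probability exponentially small in $m$. A union bound over a $1/4$-net of size at most $9^k=e^{o(m)}$ yields
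\[
K^\top U_j(G)K=o_P(1),\qquad j\ge1 .
\]
Put $Y_0=G+K\Lambda K^\top$. The resolvent identity, applied to \eqref{eq:cheb} as a formal power series in $t$, gives
\[
U_j(Y_0)=U_j(G)+\sum_{i=0}^{j-1}U_i(G)\,K\Lambda K^\top\,U_{j-1-i}(Y_0).
\]
After multiplying by $K^\top$ on the left and $K$ on the right, every term on the right side is $o_P(1)$ except the one with $i=0$. Hence $K^\top U_j(Y_0)K=\Lambda K^\top U_{j-1}(Y_0)K+o_P(1)$. Induction and $Y=Y_0+o_P(1)$ prove \eqref{eq:iso}.

On $\TT$ we have $\|U_j(Y)\|\le j+1+o(1)$. So \eqref{eq:iso} implies $\limsup\|\Lambda\|^j\le j+1$ for every $j$, and thus $\limsup\|\Lambda\|\le1$. After multiplying $\Lambda$ by a factor $1-o(1)$, which affects none of the preceding approximations, we may assume that $\|\Lambda\|<1$.

\medskip\noindent\emph{Step 4: A semidefinite bound on $\Theta$.} For a function $h$, let $\tilde h(t)=\int h\,d\nu_t$. By \eqref{eq:nut} and \eqref{eq:iso},
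\[
K^\top h(Y)K=\tilde h(\Lambda)+o_P(1)
\]
for every polynomial $h$. Each $\nu_t$ is a probability measure, so uniform approximation on $[-z,z]$ extends this relation, on $\TT$, to $h(y)=\sqrt{z-y}$. For $0\le t<1$ and $|y|<2$,
\[
\frac t{1+t^2-ty}\le\frac1{2-y},\qquad\text{and hence}\qquad t\,\tilde h(t)\le a(z).
\]
Let $\Lambda_+$ be the positive part of $\Lambda$, and put $X=(zI-Y)^{1/4}K\Lambda_+^{1/2}$. On $\TT$ we have
\[
X^\top X=\Lambda_+\tilde h(\Lambda)+o_P(1)\preceq(a(z)+o_P(1))I,
\]
and so the same bound holds for $XX^\top$. Multiplying that bound on both sides by $(zI-Y)^{-1/4}$ gives $K\Lambda_+K^\top\preceq(a(z)+o_P(1))(zI-Y)^{-1/2}$. Since $U_j(-y)=(-1)^jU_j(y)$, the same argument applies to $-Y$ and $-\Lambda$. Therefore, on $\TT$,
\begin{equation}\label{eq:loewner}
\pm\Theta\preceq a(z)\,(zI\mp Y)^{-1/2}+o_P(1)I .
\end{equation}
Together with \eqref{eq:expand}, this gives
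\[
\pm\log(p/\phi)\le\tfrac r2\,a(z)\,\xi^\top(zI\mp Y)^{-1/2}\xi+o_P(1)H
\]
simultaneously for all $\xi$. The margin $\eps H$ in Algorithm~\ref{alg} absorbs the last term. This proves \eqref{eq:miss}, and hence honesty.

For the final assertion, take any sequence $p$ in $\GG$. Off $\TT$, Theorem~\ref{thm:uniform}(a) applies, and this suffices along subsequences with $\PP_p(\TT)\to0$. Along subsequences with $\PP_p(\TT)$ bounded away from zero, Steps 1 and 2 show that Lemma~\ref{lem:expand} applies with $C=7$. On $\TT$ the band is $(c,\delta)$-narrow at $\phi$, so it is $(c_2,\delta')$-narrow at $p$, where $\delta'$ does not depend on the sequence. Decreasing $\delta$ completes the proof.\qed

\end{document}
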